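# Horizon-Free Planning for Mixing POMDPs using Belief State Simplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in POMDPs that are $\eta$-mixing in the sense of Boyen and Koller. Given a sufficiently accurate belief state simplifier, our planner loses at most $\delta$ reward per step and uses $(1/\eta\delta)^{O(\ln(|A|/\eta)/\eta)}$ belief state operations per decision, where $A$ is the set of actions. This count is independent of the number of states, the number of observations and the discount factor, and the guarantee extends to average reward. For small $\eta$, the exponent of $1/\delta$ is optimal up to a factor $O(\ln(1/\eta))$ among planners using only these operations. For fixed $\eta$ and $|A|$ we also obtain horizon-free planners that are polynomial in the number of state variables. These apply to $\eta$-mixing factored POMDPs of bounded treewidth and to systems of independent $\eta$-mixing components.

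## 1 Introduction

In a partially observable Markov decision process (POMDP) an agent acts on a hidden state and learns about it through observations. Its knowledge is summarized by a belief state, the conditional distribution of the hidden state. It can choose actions by searching the tree of future actions and observations. Three quantities make this search expensive. The number $|O|$ of observations sets the branching, the number $|S|$ of states sets the cost of a node, and the horizon sets the depth.

McAllester and Singh [14] dealt with the first two. They sampled observations, following Kearns, Mansour and Ng [10], and simplified belief states, following Boyen and Koller [2]. Their running time remained exponential in the horizon $1/(1-\gamma)$, which they regarded as unavoidable. For general POMDPs long horizons are indeed hard: no algorithm can approximate the optimal average reward [13]. However, their guarantee for long runs assumes that the hidden state mixes, and they use this assumption only to keep the simplified belief state accurate. We show that the same assumption removes the horizon from both the running time and the error bound.

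One might first try to stop the search at the mixing time. This fails, because the agent can preserve information in its own actions. Section 7 gives six-state, rapidly mixing POMDPs in which a search must have depth $\Omega(1/\delta)$ to lose only $\delta$ per step. Multilevel sampling [1] makes the search polynomial in $1/\delta$ for a fixed discount factor, but its exponent grows without bound as $\gamma\to1$.

Next one might solve an MDP whose states are the last few actions and observations. Such window methods are near-optimal under suitable filter stability conditions [7, 9], and there are versions for average reward [5]. Their size is a power of $|O|$, which in a factored POMDP is typically exponential in the number of variables. The algorithm of [4] for long-run values likewise works with explicitly listed models.

Finally one might share samples among the nodes of the tree, as in random grids and stochastic meshes [3, 16] (see also [12]). This needs the successor distributions of different nodes to be covered by a common sampling distribution. The successors of two different belief states are usually disjoint sets, even under mixing.

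Our solution is to carry a second belief state, the *follower*, which is periodically restarted from a fixed point. The follower uses the real observation unless it finds that observation too surprising, in which case it uses one of its own invention. Under mixing it catches up with the true belief state, although it may start with the wrong support. The surprise test also keeps importance weights small, so a single sampled tree of followers serves every starting belief state. The search tree then folds into a layered graph whose width does not grow with its depth. To our knowledge this gives the first planner that, under mixing alone, uses a number of belief state operations that is polynomial in $1/\delta$ and free of $|S|$, $|O|$ and the horizon. The degree of the polynomial depends on the mixing rate and the number of actions.

McAllester and Singh also asked for conditions under which planning is polynomial in the number of state variables. For a fixed mixing rate and number of actions we give two, both valid for unbounded horizons and exponentially many observations. The first combines mixing with bounded treewidth. The second concerns independent components under a shared action. It requires only that each component mix, and it allows an arbitrary efficiently computable bounded reward.

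## 2 Problem Definition and Notation

The sets $S$, $O$ and $A$ are finite, with $|A|\ge2$. State $s$ has reward $R_s\in[0,1]$. Action $a$ moves the state according to the matrix $P_a(s,s')$, and then $o$ is observed with probability $P(o|s')$. The initial belief state $\beta_0$ is a point mass. For a belief state $\phi$ we write $R(\phi)$ for the expected reward, $P(o|a,\phi)$ for the law of the next observation, and $U(\phi,a,o)$ for the Bayes update. The true belief state at time $t$ is $\beta_t$.

We write $\|\cdot\|$ for the $\mathcal L_1$ norm. A nonnegative measure $B$ on $S$ has mass $|B|$ and normalization $\overline B$. A *history* $\sigma$ is a sequence of action-observation pairs. We let $B^\sigma$ be the result of applying, for each pair in turn, the matrix $P_a$ and then the factor $P(o|\cdot)$, without normalizing. The *span* of a function is its supremum minus its infimum.

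The POMDP is *$\eta$-mixing* if $\sum_{s'}\min(P_a(s_1,s'),P_a(s_2,s'))\ge\eta$ for all $a,s_1,s_2$. Nothing is assumed about the observations. By Dobrushin's contraction inequality, measures of equal mass then satisfy

$$|(BP_a-B'P_a)_+|\le(1-\eta)\,|(B-B')_+|.\tag{1}$$

A *simplifier* consists of a set of simplified belief states, an initial member $\phi_0$, and an update $\hat U$ that stays in the set. It is *$\epsilon$-accurate* if $\|\phi_0-\beta_0\|\le\epsilon$ and, for every simplified $\phi$ and every $a$,

$$\sum_oP(o|a,\phi)\,\|\hat U(\phi,a,o)-U(\phi,a,o)\|\le\epsilon .$$

This is the $\mathcal L_1$ condition of [14], required only on average over $o$. We put $\hat U(\phi,a,o)=\phi_0$ when $P(o|a,\phi)=0$.

A *belief state operation* on a simplified $\phi$ computes $R(\phi)$, $\hat U(\phi,a,o)$ or the normalizing constant $P(o|a,\phi)$, or samples from $P(\cdot|a,\phi)$ using a supplied random seed. We count arithmetic operations at unit cost.

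Policies may use memory and private random numbers. For $\gamma<1$, let $V^\mu(\rho)$ be the expected discounted return of policy $\mu$ after history $\rho$, and let $V^*(\rho)$ be the optimum. We call $\mu$ *$\delta$-optimal for $\gamma$* if

$$(1-\gamma)\,E^{\mu}_{|\rho|=t}\,[V^*(\rho)-V^{\mu}(\rho)]\le\delta\qquad\text{for all }t\ge0,$$

where $\rho$ is generated by $\mu$ in the true POMDP. This is the criterion of [14] in units of reward per step. We call $\mu$ *$\delta$-optimal for $\gamma=1$ with offset $b$* if, for every $T$, its expected total reward over the first $T$ steps is within $\delta T+b$ of the best possible. Its average reward is then within $\delta$ of optimal. Throughout, $\eta,\delta\in(0,1/2]$ are known to the planner.

## 3 The Planning Algorithm

The algorithm has an episode length $m$, a threshold $L\ge1$, a scale $H\ge1$, and an internal discount factor $\lambda=\min(\gamma,1-1/H)$. Their values are chosen in later sections.

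**The pair MDP.** A *pair state* is a tuple $x=(j,\phi,\psi,y)$. Here $j\le m$ is the time within the episode, the *leader* $\phi$ and the *follower* $\psi$ are simplified belief states, and $y\in[L^{-j},1]$ records recent surprise. Given an action $a$, put $p=P(\cdot|a,\phi)$ and $q=P(\cdot|a,\psi)$. An observation $o$ is *accepted* if $q(o)>0$ and $y\,p(o)\le L\,q(o)$. The next pair state is

$$x'=\begin{cases}\Big(j+1,\ \hat U(\phi,a,o),\ \hat U(\psi,a,o),\ \frac yL\max\big(1,\frac{p(o)}{q(o)}\big)\Big)&\text{if $o$ is accepted,}\\[4pt] \big(j+1,\ \hat U(\phi,a,o),\ \hat U(\psi,a,o'),\ 1\big)&\text{otherwise,}\end{cases}\tag{2}$$

where $o'$ is a private draw from $q$. Write $\langle\phi\rangle=(0,\phi,\phi_0,1)$. When $j$ reaches $m$, the pair state is immediately replaced by $\langle\psi\rangle$. Thus the follower becomes the leader and a new follower is started.

The agent begins at $\langle\phi_0\rangle$ and applies (2) to the real observations. It plans in the *pair MDP*, in which $o$ is drawn from $p$, the reward is $R(\phi)$, and the discount factor is $\lambda$. Let $W$ and $Q$ be the optimal value and action-value functions of this MDP.

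**Sampling a successor.** Draw $o'\sim q$ and $o\sim p$ independently. If $o'$ is accepted, let $x^+$ be the first case of (2) with observation $o'$, and give it weight $\omega^+=p(o')/q(o')$. If $o$ is rejected, let $x^-$ be the second case of (2), and give it weight $\omega^-=1$. Missing successors have weight zero and are omitted. This construction has three properties.

- **(S1)** $E[\omega^+f(x^+)+\omega^-f(x^-)]=E f(x')$ for every $f$, where $x'$ is the successor in the pair MDP.
- **(S2)** $E[(\omega^\pm)^2/y^\pm]\le L/y$ for each sign. Indeed $y^+\ge y\omega^+/L$, $E\omega^+\le1$ and $y^-=1$.
- **(S3)** Both successors have follower $\hat U(\psi,a,o')$, which depends only on $\psi$, $a$ and the seed.

**Searching one episode.** Let $v$ be a function on simplified belief states, to be used as a terminal value. We apply the multilevel recursion of Beck et al. [1], which builds on [6, 8], to our weighted successors. Put $\hat W_{-1}=0$. For $l\ge0$ put $\hat W_l(x)=v(\psi)$ if $j=m$, and otherwise $\hat W_l(x)=\max_a\hat Q_l(x,a)$, where

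$$\hat Q_l(x,a)=R(\phi)+\lambda\sum_{i=0}^{l}\frac1{8^{l-i}}\sum_{r=1}^{8^{l-i}}\ \sum_{\pm}\omega^\pm_{i,r}\big(\hat W_i(x^\pm_{i,r})-\hat W_{i-1}(x^\pm_{i,r})\big).\tag{3}$$

Every sample and every recursive call has its own seeds. A *search* from $x$ returns, for each $a$, the median of $M$ independent copies of $\hat Q_\ell(x,a)$, clipped to $[0,1/(1-\lambda)]$. A *table* fixes in advance the seed at every position in these $M$ recursion trees, as in [15].

**Joining episodes.** For each decision, draw $N$ fresh independent tables. Put $v_0=0$. Let $\tilde Q_i(x,\cdot)$ be the result of a search with table $i$ and terminal value $v_{i-1}$, and put $v_i(\phi)=\max_a\tilde Q_i(\langle\phi\rangle,a)$. At its current pair state $x$ the agent plays an action maximizing $\tilde Q_N(x,\cdot)$. We call this policy $\mathcal A$.

By (S3), all searches from states $\langle\phi\rangle$ that use the same table end in the same followers. Each $v_i$ therefore has to be computed at the leaves of only one table. The appendix proves the following theorem, using only (S1)–(S3).

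**Theorem 1** *(Sampling) Let*

$$N=\lceil H\ln(16H/\delta)\rceil,\qquad \alpha=\frac{\delta}{32N},\qquad \nu=\lceil mN\log_2|A|\rceil,$$

$$M=2\lceil4\nu\ln(H/\alpha)\rceil+1,\qquad \ell=\big\lceil\log_2\big(2H(80|A|L^2)^{m/2}/\alpha\big)\big\rceil .$$

*At every pair state $x$ with $j<m$, the chosen action satisfies $E[W(x)-Q(x,a)]\le\delta/2$. It is computed with $(|A|L)^{O(m)}(H/\delta)^{O(1)}$ operations.*

## 4 Summary of the Analysis

Our main result, proved in section 5, transfers this guarantee to the true POMDP.

**Theorem 2** *(Horizon-Free Near Optimality) There is an absolute constant $c$ with the following property. Put $\Lambda=\ln(1/\eta\delta)$. Suppose that the POMDP is $\eta$-mixing and the simplifier is $\epsilon$-accurate with $\epsilon\le\delta\eta^4/(c\Lambda^2)$. Then for every $\gamma\in[0,1]$ the policy $\mathcal A$, with the parameters of section 5, is $\delta$-optimal for $\gamma$. For $\gamma=1$ the offset is at most $c\Lambda/\eta^2$. Each decision uses at most*

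$$(1/\eta\delta)^{\,c\ln(|A|/\eta)/\eta}$$

*belief state operations and arithmetic operations.*

The loss due to simplification is thus linear in $\epsilon$, up to logarithms, and independent of $t$ and $\gamma$. In the same units, the $\mathcal L_1$ bound of [14], which does not assume mixing, grows with both $t$ and $1/(1-\gamma)$. Their bound for mixing POMDPs, under a KL condition on the simplifier, is $3\sqrt{2\epsilon/\eta}/(1-\gamma)$.

The algorithm never updates a belief state more than $2m$ times after starting from $\phi_0$. This can make exact updates affordable. Consider a factored POMDP with $n$ binary state variables and polynomially many binary observation variables. Each action is described by a two-slice Bayesian network, with arcs inside a slice allowed, and the reward is a sum of polynomially many local terms. The *interaction graph* has one vertex per variable. It joins two variables if they occur together, in either slice, in a conditional probability table or a reward term.

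**Corollary 3** *Suppose such a POMDP is $\eta$-mixing and we are given a tree decomposition of its interaction graph of width $w$. For every $\gamma\in[0,1]$, a $\delta$-optimal policy can be run with $n^{O(1)}(1/\eta\delta)^{O((w+\ln(|A|/\eta))/\eta)}$ arithmetic operations per decision.*

For example, one hidden variable may cause all the others to be redrawn with probability $\eta$. This gives $\eta$-mixing and adds at most one to the width.

Mixing of the whole state at a constant rate is a strong requirement when there are many variables. Our second analysis, in section 6, avoids it. A POMDP has *$n$ independent components* if states and observations are $n$-tuples, and each component has its own transition and observation tables, driven by the common action. If each component is $\eta$-mixing, the whole may be only $\eta^n$-mixing.

**Theorem 4** *(Componentwise Mixing) For each $\eta$ there is a constant $c_\eta$ with the following property. Suppose a POMDP has $n$ independent $\eta$-mixing components and an arbitrary reward $S\to[0,1]$. For every $\gamma\in[0,1]$ there is a $\delta$-optimal policy, with offset $c_\eta\ln(2n)$ when $\gamma=1$, that takes $(n/\delta)^{c_\eta\ln|A|}$ steps per decision. Each step is one evaluation of the reward or a computation polynomial in the size of the component tables.*

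Section 7 shows that the exponent in theorem 2 is nearly the best possible.

**Theorem 5** *(Lower Bound) Let $\eta\le1/20$, $\delta\le1/32$ and $\gamma=1-\eta$. Suppose a planner accesses the model only through at most $J$ belief state operations per decision, with no preprocessing. If it is $\delta$-optimal for every $\eta$-mixing POMDP with an exact simplifier, then $J+1\ge(1/\delta)^{\ln|A|/(12\eta)}$.*

In this range, when also $\delta\le\eta$ and $|A|\ge1/\eta$, the two exponents agree up to a constant factor.

## 5 Horizon-Free Near Optimality

The proof of theorem 2 has two main steps. We show that the follower catches up with the true belief state, and that $W$ has small span.

Let $k$ be the least positive integer for which

$$e^{-\eta k/2}\le H^{-2},\qquad\text{where}\quad D=\frac{k+1}{\eta},\quad H=\frac{20D}{\delta}.$$

Then $4/\eta\le k=O(\Lambda/\eta)$, $D\ge\max(2k,18)$ and $\eta H\ge360$. Put $m=2k$ and $L=8/\eta$. For large enough $c$, the hypothesis of theorem 2 gives

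$$\epsilon\le\frac{\eta}{160\,kH}.\tag{4}$$

The running time now follows from theorem 1.

Private random numbers are independent of the environment, so in bounding an expectation we may fix them in advance. Actions and pair states are then functions of the history. Sums over histories run over those consistent with the resulting deterministic policy.

We use two facts from Boyen and Koller [2]. An $\eta$-mixing transition multiplies the divergence $\mathrm{KL}(\phi\|\psi)$ by at most $1-\eta$. Conditioning both arguments on an observation drawn under the first does not increase the divergence in expectation.

**Lemma 6** *For any nonnegative measures $B,B'$ and any deterministic policy,*

$$\sum_{|\sigma|=t}\min(|B^\sigma|,|B'^\sigma|)\,\big\|\overline{B^\sigma}-\overline{B'^\sigma}\big\|\le2(|B|+|B'|)\,e^{-\eta t/2}.$$

**Proof:** We may assume both measures are nonzero. Let $C=B+B'$ and $r=|B|/|C|$, so that $\mathrm{KL}(\overline B\|\overline C)\le\ln(1/r)$. The two facts above, with the inequalities of Pinsker and Jensen, give

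$$\sum_{|\sigma|=t}|B^\sigma|\,\big\|\overline{B^\sigma}-\overline{C^\sigma}\big\|\le|C|\,r\sqrt{2(1-\eta)^t\ln(1/r)}\le|C|\,e^{-\eta t/2}.$$

The same holds for $B'$. Apply the triangle inequality. □

The next lemma is a variant of the drift bound of [14, lemma 11].

**Lemma 7** *Fix a deterministic policy, and attach a belief state $\chi_\sigma$ to each history. Let $P$ be the law of the history when the initial state has law $\beta$. Let $\hat P$ be its law when each observation is instead drawn from $P(\cdot|a,\chi_\sigma)$. Put*

$$d_t=\|\beta-\chi_\emptyset\|+\sum_{i<t}E_{\hat P}\|\chi_{i+1}-U(\chi_i,a_i,o_{i+1})\|.$$

*Then the joint laws $\beta^\sigma(s)$ and $\hat P(\sigma)\chi_\sigma(s)$ of history and state at time $t$ are within $\mathcal L_1$ distance $d_t$. Moreover $E_P\|\overline{\beta^\sigma}-\chi_\sigma\|\le2d_t$ for $|\sigma|=t$.*

**Proof:** One step of the POMDP is a Markov kernel on pairs $(\sigma,s)$, so it does not increase distance. It takes the first joint law to its successor. It takes the second to within $d_{t+1}-d_t$ of its successor. This proves the first claim. The second follows by summing

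$$P(\sigma)\big\|\overline{\beta^\sigma}-\chi_\sigma\big\|\le\|\beta^\sigma-\hat P(\sigma)\chi_\sigma\|+|\hat P(\sigma)-P(\sigma)|.\qquad\square$$

A rejected observation has $q(o)\le y\,p(o)/L$. So, whatever the leader is, rejection has $q$-probability at most $y/L$. By (2), the next follower $\psi'$ and the next value $y'$ satisfy

$$E_{o\sim q}\|\psi'-U(\psi,a,o)\|\le\epsilon+\frac{2y}L,\qquad E_{o\sim q}\,y'\le\frac{3y}L.\tag{5}$$

Suppose the hidden state really has law $\psi$ at some point of an episode. By lemma 7 and (5), the follower's expected error $t$ steps later in that episode is at most

$$2t\epsilon+\frac{4y}{L}\sum_{i\ge0}(3/L)^i\le2t\epsilon+y.\tag{6}$$

We now remove the assumption that the follower starts correctly.

**Lemma 8** *(Follower Lemma) Run an episode in the true POMDP, from any true belief state $\beta$, with any leader and any policy. At its end, $E\|\beta_m-\psi_m\|\le1/(5H)$.*

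**Proof:** In the first $k$ steps we cover most of $\beta^\sigma$ by a multiple $\kappa_\sigma\psi_\sigma$ of the follower. Define $\kappa_\sigma$ and the uncovered part $X_\sigma$ by

$$\kappa_\emptyset=0,\qquad X_\sigma=(\beta^\sigma-\kappa_\sigma\psi_\sigma)_+,\qquad \kappa_{\sigma ao}=(\kappa_\sigma+|X_\sigma|)\,P(o|a,\psi_\sigma).$$

Write $\kappa'_\sigma=\kappa_\sigma+|X_\sigma|$. Pointwise,

$$\beta^\sigma-\kappa'_\sigma\psi_\sigma\le X_\sigma-|X_\sigma|\psi_\sigma .$$

The two measures on the right have equal mass. By (1), the positive part of $(\beta^\sigma-\kappa'_\sigma\psi_\sigma)P_a$ has mass at most $(1-\eta)|X_\sigma|$. Splitting it according to the observation gives

$$\sum_o\big|\big(\beta^{\sigma ao}-\kappa_{\sigma ao}U(\psi_\sigma,a,o)\big)_+\big|\le(1-\eta)|X_\sigma|.$$

By (5), replacing $U(\psi_\sigma,a,o)$ by $\psi_{\sigma ao}$ adds at most $\kappa'_\sigma(\epsilon/2+y_\sigma/L)$ to this sum.

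Let $K_t$, $f_t$ and $z_t$ be the sums of $\kappa_\sigma$, $|X_\sigma|$ and $\kappa_\sigma y_\sigma$ over $|\sigma|=t$. Put $u_t=f_t+z_t$. Since $y_\sigma\le1$, the preceding bound and (5) give

$$K_{t+1}=K_t+f_t,\qquad f_{t+1}\le(1-\eta)f_t+\frac\epsilon2K_{t+1}+\frac{u_t}L,\qquad z_{t+1}\le\frac{3u_t}L.$$

As $4/L=\eta/2$, we get $u_{t+1}\le(1-\eta/2)u_t+\epsilon K_{t+1}/2$, with $u_0=1$. Hence

$$u_t\le(1-\eta/2)^t+\epsilon K_k/\eta\qquad(t\le k).$$

Summing over $t<k$ gives $K_k\le2/\eta+(k\epsilon/\eta)K_k$. By (4), $k\epsilon/\eta\le1/2$. Therefore

$$K_k\le4/\eta,\qquad u_k\le H^{-2}+4\epsilon/\eta^2 .$$

Now fix $|\sigma|=k$, and put $B=\beta^\sigma$, $F=\kappa_\sigma\psi_\sigma$ and $C=\min(B,F)$. Then $B=C+X_\sigma$. Summing over continuations $\tau$ of length $k$,

$$\begin{aligned}\sum_\tau|B^\tau|\,\|\overline{B^\tau}-\psi_{\sigma\tau}\|&\le2|X_\sigma|+\sum_\tau|C^\tau|\,\|\overline{B^\tau}-\overline{F^\tau}\|+\sum_\tau|F^\tau|\,\|\overline{F^\tau}-\psi_{\sigma\tau}\|\\&\le2|X_\sigma|+2(|B|+\kappa_\sigma)H^{-2}+\kappa_\sigma(2k\epsilon+y_\sigma),\end{aligned}$$

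by lemma 6 and (6). Summing over $\sigma$ and using $k\ge1/\eta$,

$$E\|\beta_m-\psi_m\|\le2u_k+\frac{2(1+K_k)}{H^2}+2k\epsilon K_k\le\frac{10}{\eta H^2}+\frac{16k\epsilon}\eta\le\frac1{5H}.\qquad\square$$

**Corollary 9** *Under any policy in the true POMDP, the leader satisfies $E\|\beta_t-\phi_t\|\le1/(2H)$ for all $t$.*

**Proof:** The leader begins each episode with expected error at most $1/(5H)$. This follows from lemma 8, or from (4) for the first episode. By lemma 7, its expected error during the episode is at most $2/(5H)+2m\epsilon\le1/(2H)$. □

Let $V$ be the optimal value function on true belief states for the discount factor $\lambda$. Span bounds under other assumptions appear in [5, 17]. A crude bound is enough here.

**Lemma 10** *The span of $V$ is at most $D$, and $|V(\beta)-V(\beta')|\le\frac D2\|\beta-\beta'\|+\frac2H$.*

**Proof:** Let $d=\|\beta-\beta'\|$. Run a deterministic policy that is optimal for $\beta$ from both belief states for $k$ steps, and then continue optimally in each. The rewards in these $k$ steps differ by at most $kd/2$ in expectation.

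The law of the history depends on the initial belief state only through its image under the first transition. By (1), the weights $\min(|\beta^\sigma|,|\beta'^\sigma|)$ therefore sum to at least $1-(1-\eta)d/2$. The function $V$ is $H/2$-Lipschitz, being a supremum of linear functions with values in $[0,H]$. By lemma 6, the common weight contributes at most $(H/2)\cdot4H^{-2}$ to the difference of the continuation values. Thus

$$V(\beta)-V(\beta')\le\big(k+(1-\eta)\operatorname{span}V\big)\frac d2+\frac2H .$$

Since $d\le2$, this gives $\eta\operatorname{span}V\le k+1$. Substituting back gives the second claim. □

**Lemma 11** *The span of $W$ is at most $5D$.*

**Proof:** Let $\mathcal Tv(\phi)$ be the optimal value of one episode of the pair MDP from $\langle\phi\rangle$, with terminal value $v(\psi_m)$. The operator $\mathcal T$ is a $\lambda^m$-contraction with fixed point $v^*(\phi)=W(\langle\phi\rangle)$.

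We compare $\mathcal TV(\phi)$ with $V(\phi)$. The latter is the optimal value of $m$ steps of the true POMDP from belief state $\phi$, with terminal value $V(\beta_m)$. Both optima can be taken over policies that depend on past actions, observations and private draws.

Fix such a policy. By lemma 7 applied to the leader, the two joint laws at time $j$ are within $j\epsilon$. So the rewards differ by at most $k^2\epsilon$ in total, and the two expectations of $V(\psi_m)$ differ by at most $Dk\epsilon$. By lemmas 8 and 10, in the true POMDP $E|V(\psi_m)-V(\beta_m)|\le D/(10H)+2/H$. Using (4),

$$|\mathcal TV(\phi)-V(\phi)|\le k^2\epsilon+Dk\epsilon+\frac D{10H}+\frac2H\le\frac DH .$$

Since $1-\lambda^m\ge1/H$, we get $|v^*-V|\le D$ on simplified belief states. So $v^*$ has span at most $3D$.

Every pair state is at most $m$ steps from the end of its episode. These steps earn at most $m$. They discount the terminal value by at most $(1-\lambda^m)/(1-\lambda)\le m$. Hence $\inf v^*-m\le W\le\sup v^*+m$, and $2m\le2D$. □

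The last lemma is a telescoping argument that serves both analyses.

**Lemma 12** *(Value Transfer Lemma) Let $Y_t\in[0,b]$ be a fixed function of the history and private draws before action $a_t$ is chosen. Let $g_t\ge0$ be allowed to depend also on $a_t$. Suppose that*

$$E[R_{s_t}+\lambda Y_{t+1}-Y_t+g_t]$$

*lies in one interval of length $\delta_1$, for all $t$ and all policies. Suppose also that $Eg_t\le\delta_2$ under $\mathcal A$ for all $t$, and that $\delta_1+\delta_2+b/H\le\delta$. Then $\mathcal A$ is $\delta$-optimal for $\gamma$, with offset $b$ if $\gamma=1$.*

**Proof:** Since $0\le\gamma-\lambda\le1/H$, replacing $\lambda$ by $\gamma$ lengthens the interval by at most $b/H$. For a competing policy $\mu$, put $\Delta_i=E^\mu Y_i-E^{\mathcal A}Y_i$. Then

$$E^\mu R_{s_i}-E^{\mathcal A}R_{s_i}\le\delta+\Delta_i-\gamma\Delta_{i+1}.$$

If $\gamma<1$, let $\mu$ follow $\mathcal A$ before time $t$ and act optimally afterwards. Then $\Delta_t=0$, and summing over $i\ge t$ with weights $\gamma^{i-t}$ gives the claim. If $\gamma=1$, sum over $i<T$ and use $\Delta_0=0$ and $|\Delta_T|\le b$. □

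**Proof of theorem 2:** Any policy can maintain the pair state $x_t$. Take $Y_t=W(x_t)-\inf W$ and $g_t=W(x_t)-Q(x_t,a_t)$, with $b=5D$. If the reward and observation were generated from the leader $\phi_t$, the expectation in lemma 12 would equal $(1-\lambda)\inf W$. They are in fact generated from $\beta_t$. By lemma 11 and corollary 9, this changes the expectation by at most

$$\frac{1+5D}2\,E\|\beta_t-\phi_t\|\le\frac{3D}{2H}=\frac{3\delta}{40}.$$

So we may take $\delta_1=3\delta/20$. Theorem 1 gives $\delta_2=\delta/2$, and $b/H=\delta/4$. Lemma 12 applies. □

**Proof of corollary 3:** Use exact updates, and represent each belief state by the history that produces it from $\beta_0$. Followers have histories of length at most $m$, and leaders of length at most $2m$. Replace each variable in the tree decomposition by its copies in the unrolled network. The bags then have size $O((w+1)m)$. Junction tree inference [11] performs each belief state operation in $n^{O(1)}2^{O((w+1)m)}$ arithmetic operations. Apply theorem 2 with $\epsilon=0$ and $m=O(\Lambda/\eta)$. □

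## 6 Componentwise Mixing

We now prove theorem 4. Belief states are products and can be updated exactly. Importance weights would multiply over the $n$ components, so we replace (2) by an unweighted rule.

In each component independently, draw the observations of leader and follower from a maximal coupling of their two laws. The leader updates on its observation $o$ and the follower on its observation $o'$. We sample $o'$ first and then $o$ given $o'$. Properties (S1)–(S3) hold with $L=y=\omega^+=1$ and $\omega^-=0$.

**Lemma 13** *Run this rule without ending the episode, from any product belief states and under any policy. Then $E\|\phi_t-\psi_t\|\le c_1ne^{-c_2t}$, where $c_1,c_2>0$ depend only on $\eta$.*

**Proof:** The distance between products is at most the sum of the distances between their factors, so consider one component. Fix the random numbers of the policy and of the other components. Call a step with $o\ne o'$ a *mismatch*, and let $\tau\ge1$ be the time of the first one. Let $p_i$ and $q_i$ be the laws of the $i$-th observation under leader and follower. A history $\sigma$ occurs without mismatch with probability

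$$\prod_i\min(p_i(o_i),q_i(o_i))\le\min(|\phi^\sigma|,|\psi^\sigma|).$$

Lemma 6 therefore gives

$$E[\|\phi_t-\psi_t\|;\ \tau>t]\le4e^{-\eta t/2},\qquad \Pr(\tau=t+1)\le2e^{-\eta t/2}.\tag{7}$$

Next we bound $\Pr(\tau=\infty)$ from below. Let $a$ be the first action and $C=\min(\phi P_a,\psi P_a)$, so that $|C|\ge\eta$. Consider an auxiliary run of the same policy in which the state after the first transition has law $\overline C$. Let $r_i$ be the conditional law of its $i$-th observation, and let $E'$ denote expectation in this run. Since $\mathrm{KL}(\overline C\|\phi P_a)\le\ln(1/\eta)$, the facts from [2] and data processing give

$$e_i:=E'\,\mathrm{KL}(r_i\|p_i)\le(1-\eta)^{i-1}\ln(1/\eta).$$

For distributions $r,p$ we have $\sum r\ln^+(r/p)\le\mathrm{KL}(r\|p)+\frac12\|r-p\|$, because $r\ln^+(p/r)\le(p-r)_+$. By Pinsker's inequality,

$$\sum_iE'\ln^+\frac{r_i(o_i)}{p_i(o_i)}\le\sum_i\Big(e_i+\sqrt{e_i/2}\Big)\le\frac3\eta\ln\frac1\eta .$$

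The same bound holds with $q_i$ in place of $p_i$. By Jensen's inequality, for every $t$,

$$\Pr(\tau>t)\ge E'\prod_{i\le t}\frac{\min(p_i(o_i),q_i(o_i))}{r_i(o_i)}\ge\theta:=\eta^{6/\eta}.$$

Together with (7), this gives a constant $c_2\in(0,\eta/4]$, depending only on $\eta$, such that

$$E[e^{c_2\tau};\ \tau<\infty]\le1-\theta+\sum_{t\ge0}2e^{-\eta t/2}\big(e^{c_2(t+1)}-1\big)\le1-\theta/2 .$$

These bounds hold from every starting pair, so they hold again after each mismatch. Let $T_0=0$ and let $T_h$ be the time of the $h$-th mismatch. Decomposing according to the last mismatch up to time $t$, and using (7),

$$E\|\phi_t-\psi_t\|\le\sum_{h\ge0}E\big[4e^{-c_2(t-T_h)};\ T_h\le t\big]\le\frac8\theta\,e^{-c_2t}.\qquad\square$$

**Proof of theorem 4:** Let $V$ and $Q^*$ be the true optimal value and action-value functions for the discount factor $\lambda$. In the process of lemma 13, choose actions optimally for the leader. Given the whole past, the follower's observation has its correct predictive law. By the Bellman inequality, the follower's expected return is at most $V(\psi)$. Hence, whatever $\lambda$ is,

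$$V(\phi)-V(\psi)\le\sum_{t\ge0}\min(1,c_1ne^{-c_2t})=:D=O_\eta(\ln 2n).$$

Put $H=4D/\delta$. Choose $m=O_\eta(\ln(n/\delta))$ so that $\xi:=c_1ne^{-c_2m}\le\delta/(4H^2)$. The agent keeps its exact belief state $\beta_t$ and makes each decision at the pair state $\langle\beta_t\rangle$.

The leader is exact and $V$ is $H/2$-Lipschitz. Replacing the terminal value $V(\phi_m)$ by $V(\psi_m)$ therefore changes any value or action-value over one episode by at most $H\xi/2$. The contraction argument of lemma 11 gives

$$|Q(\langle\beta\rangle,a)-Q^*(\beta,a)|\le\frac{H\xi/2}{1-\lambda^m}\le\frac\delta8 .$$

By theorem 1, $g_t=V(\beta_t)-Q^*(\beta_t,a_t)$ has mean at most $3\delta/4$. Apply lemma 12 with $Y_t=V(\beta_t)-\inf V$, the infimum being over product belief states, and with $b=D$ and $\delta_1=0$.

The cost is $|A|^{O(m)}(H/\delta)^{O(1)}$. The term $R(\phi)$ in (3) is replaced by the mean reward of $8^l$ states sampled from $\phi$. The proof of theorem 1 allows this. □

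## 7 Lower Bounds

We first show that mixing does not justify a shallow search. Take actions $0$ and $1$ and a single observation. States are pairs in $\{0,1\}\times\{0,1,*\}$. Action $a$ takes $(b,\cdot)$ to $(a,b)$ or $(a,*)$ with equal probability, so the POMDP is $\frac12$-mixing. State $(1,1)$ pays $1$, state $(0,0)$ pays $1-1/(2h)$, and the others pay nothing. The initial state is $(0,*)$.

Over $h$ steps, repeating action $0$ earns $(h-\frac12)/2$, while any plan beginning with action $1$ earns at most $(h-1)/2$. Discounting does not reverse this comparison. A search of depth $h$ therefore never switches, and loses $1/(4h)$ per step in the long run. To lose only $\delta$, a full search tree needs $2^{\Omega(1/\delta)}$ nodes.

**Proof of theorem 5:** We add restarts to the tree construction of [10]. Let $h$ be the largest integer with $v:=(1-\eta)^{2h}\ge4\delta$. The assumptions give $v\le1/2$ and $h\ge\ln(1/\delta)/(4\eta)>17$.

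The states are the words over $A$ of length at most $h$, and they are observed exactly. The process starts at the empty word and returns to it with probability $\eta$ at each step. Otherwise the action is appended, unless the word already has length $h$. One uniformly chosen word of length $h$ pays $1$, and all other states pay $0$. The POMDP is $\eta$-mixing, and the point masses form an exact simplifier. Spelling the paying word has normalized value at least $\gamma^h(1-\eta)^h=v$.

Consider the planner's run when all rewards are zero. In $4h$ steps it queries or visits at most $4h(J+1)$ words of length $h$. Unless the paying word is among them, the real run is identical and earns nothing during these steps. So the planner's normalized value, averaged over the paying word, is at most

$$4h(J+1)|A|^{-h}+\gamma^{4h}\le4h(J+1)|A|^{-h}+v/2 .$$

This must be at least $v-\delta\ge v/2+\delta$. Thus $J+1\ge\delta|A|^h/(4h)$. Finally, $1/\delta\le e^{h/5}\le2^{0.29h}$ and $4h\le2^{0.36h}$, so $J+1\ge|A|^{h/3}\ge(1/\delta)^{\ln|A|/(12\eta)}$. □

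## 8 Conclusion and Future Work

The mixing assumption that keeps a simplified belief state accurate also removes the horizon from planning. Given an accurate simplifier, the number of operations depends only on the mixing rate, the number of actions and the desired accuracy, and it is polynomial in the last of these.

Several questions remain. The upper and lower exponents differ by a factor of up to $O(\ln(1/\eta))$. We have not optimized the factor $\eta^4$ in the required accuracy, and we have not treated simplifiers that satisfy only the KL condition of [2, 14]. Our bound on $c_\eta$ grows very quickly as $\eta\to0$. The most interesting problem is to extend theorem 4 to components that interact weakly.

## A Proof of Theorem 1

We first analyze one search with a fixed terminal value $v$ taking values in $[0,1/(1-\lambda)]$. Let $W^v$ and $Q^v$ be the exact optimal values up to the end of the episode. They lie in the same interval, and hence in $[0,H]$.

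**Lemma 14** *Put $b_j=H^2(80|A|L)^{m-j}$. For $x=(j,\phi,\psi,y)$ with $j<m$, and $l\ge0$,*

$$E\max_a\big(\hat Q_l(x,a)-Q^v(x,a)\big)^2\le b_j4^{-l}/y .$$

**Proof:** We use downward induction on $j$, and write $b=b_{j+1}$. For every successor $x'$ and every $i\ge-1$,

$$E\big(\hat W_i(x')-W^v(x')\big)^2\le b\,4^{-i}/y'.\tag{8}$$

For $i=-1$ this holds because $W^v\le H$. For $i\ge0$ it follows from the induction hypothesis, or from exactness when $j+1=m$.

Suppose $F$ is a random function, independent of the sampled successors, with $EF(x')^2\le e/y'$ for all $x'$. Then (S2) gives

$$E\big(\omega^+F(x^+)+\omega^-F(x^-)\big)^2\le4Le/y.\tag{9}$$

The expectations in (3) telescope. By (S1), the bias of $\hat Q_l(x,a)$ is $\lambda E\sum_\pm\omega^\pm(\hat W_l-W^v)(x^\pm)$. By (8) and (9), its square is at most $4Lb\,4^{-l}/y$.

By (8), $\hat W_i(x')-\hat W_{i-1}(x')$ has second moment at most $9b\,4^{-i}/y'$. The terms of (3) with different $(i,r)$ are independent, so by (9) the variance is at most

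$$\sum_{i=0}^l8^{i-l}\cdot36Lb\,4^{-i}/y\le72Lb\,4^{-l}/y .$$

If $R(\phi)$ is replaced by the mean of $8^l$ independent sampled rewards, the variance grows by at most $4^{-l}$. In either case the mean square error is at most $80Lb\,4^{-l}/y$. Sum over $a$. □

Let $\|Z\|_\nu=(E|Z|^\nu)^{1/\nu}$, the expectation being over the tables. Since $y\ge L^{-m}$, lemma 14 and the choice of $\ell$ show that one copy of $\hat Q_\ell$ errs by more than $\alpha$, for some action, with probability at most $1/4$. By Hoeffding's inequality the median does so with probability at most $e^{-M/8}$. After clipping, the error never exceeds $H$. So the result $\tilde Q$ of a search satisfies

$$\big\|\max_a|\tilde Q(x,a)-Q^v(x,a)|\big\|_\nu\le\alpha+He^{-M/(8\nu)}\le2\alpha.\tag{10}$$

The estimator (3) has negative coefficients, so it could magnify errors in its terminal value. We avoid this by propagating errors only through the exact operator.

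**Lemma 15** *For every $x$ with $j<m$, $\big\|\max_a|\tilde Q_N(x,a)-Q(x,a)|\big\|_\nu\le\delta/4$.*

**Proof:** Let $d_i$ be the supremum over $x$ of this norm with $\tilde Q_i$ in place of $\tilde Q_N$, and put $d_0=H$. With $v^*(\phi)=W(\langle\phi\rangle)$ we have $Q=Q^{v^*}$, and $\|v_i(\phi)-v^*(\phi)\|_\nu\le d_i$ for each fixed $\phi$.

Consider the rest of the episode from $x$ in the pair MDP. Its law under any policy $\pi$ is at most $|A|^m$ times its law under uniformly random actions. Therefore, for any $v$,

$$\max_a|Q^v(x,a)-Q(x,a)|^\nu\le\lambda^\nu\max_\pi E^\pi|v(\psi_m)-v^*(\psi_m)|^\nu\le\lambda^\nu|A|^mE^{\rm unif}|v(\psi_m)-v^*(\psi_m)|^\nu .$$

The last law does not depend on the tables. Take $v=v_{i-1}$ and average over the tables. Since $|A|^{m/\nu}\le2^{1/N}$, we get

$$\big\|\max_a|Q^{v_{i-1}}(x,a)-Q(x,a)|\big\|_\nu\le2^{1/N}\lambda\,d_{i-1}.$$

The function $v_{i-1}$ is determined by tables $1,\dots,i-1$, so (10) applies to table $i$ conditionally on them. Hence $d_i\le2\alpha+2^{1/N}\lambda\,d_{i-1}$, and

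$$d_N\le2\lambda^NH+4N\alpha\le\delta/8+\delta/8.\qquad\square$$

An action maximizing $\tilde Q_N(x,\cdot)$ loses at most twice the largest estimation error. By lemma 15 its expected loss is at most $\delta/2$.

It remains to count operations. A call at time $j$ and level $l$ generates at most $(9|A|)^{m-j}16^l$ calls in all. This follows by induction from

$$1+4|A|\sum_{i=0}^l8^{l-i}16^i\le9|A|\,16^l .$$

A search therefore costs $O(G)$ operations and has at most $G$ leaves, where $G=M(9|A|)^m16^\ell$.

By (S3), the follower at each position of a table is determined by the seeds and by the follower at the root. The root follower is $\phi_0$ for tables $1,\dots,N-1$, and it is the agent's current follower for table $N$. We first compute all these followers. Then, for $i=1,\dots,N-1$, we compute $v_i$ at each leaf of table $i+1$ and store the result by position. Each such evaluation is one search with table $i$, whose terminal values are already stored. A final search with table $N$ gives the action. The total cost is

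$$O(NG^2)=(|A|L)^{O(m)}(H/\delta)^{O(1)}.\qquad\square$$
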